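# Ancestral Recombination Graphs for Coupled Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coupled particle filter with maximally coupled resampling carries two genealogical trees, one for each filter that it approximates. In this article we determine their joint law. Let $N$ be the number of particles and $\epsilon$ the strong error between the two transitions. We prove that, when $N\epsilon$ is bounded and over $\mathcal O(N)$ time steps, the two trees are asymptotically those of the two-locus ancestral recombination graph (ARG) of population genetics, and we give formulae for its coalescence and recombination rates. The dynamics are assumed to be contractive and mixing, in a bounded metric, and the data are arbitrary. We deduce the limiting variance of the multilevel increment of the genealogical smoother. At lags of order $1/\epsilon$, *increasing* $N$ can raise this variance from almost zero to almost that of a difference of two independent draws.

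**Key words**: Coupled Particle Filter, Ancestral Recombination Graph, Smoothing, Multilevel Monte Carlo.

## 1 Introduction

A particle filter (PF) approximates the filter of a state-space model with $N$ samples, which are repeatedly weighted, resampled and moved [4]. Resampling makes each particle the child of an earlier one, so the algorithm also produces a genealogical tree. This tree gives the simplest approximation of the smoother. After a time change, the genealogy of a finite sample of particles converges to Kingman's coalescent. That result was developed in [2, 13], and we refer to [14] for its corrected form.

A coupled particle filter (CPF) runs two PFs, called fine and coarse, on a product space. Its purpose is to estimate a difference of expectations, such as a finite difference or an increment in the multilevel Monte Carlo (MLMC) method. The standard version moves the two components of a pair with common noise and draws their parents from the maximal coupling of the two weight vectors [3, 9, 10]. As in Jasra & Yu [11], we call it the MCRPF. They prove a law of large numbers and a central limit theorem (CLT) for it, at a fixed time and for a fixed pair of models. Upper bounds on the variance of filter increments are given in [10] and a lower bound in [1].

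The MCRPF has two trees on the same set of particles, and we ask for their joint law. Existing analyses follow the pairs whose two ancestral lines have never separated [10, 17], and the number of such pairs decays with time. However, two lines which have separated can meet again further in the past, by the mechanism that merges lines in a single PF. If $\epsilon$ is the strong error of one transition, lines separate at a rate of order $\epsilon$ and meet at a rate of order $1/N$. The two effects balance when $N\epsilon$ is of order one. The CLT does not see this regime, although the finest level of an MLMC estimator can lie within a logarithmic factor of it (Section 5).

We show that the fine and coarse components behave like two loci on a chromosome, with failures of the maximal coupling acting as crossovers. The limit is the two-locus ARG of Hudson [8] and Griffiths [7]. To our knowledge, no scaling limit for the joint genealogy of a CPF has been obtained before.

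The classical argument for the Wright–Fisher model does not apply, because both fitness and the tendency to recombine are inherited. A pair with two different parents typically has distant components and mismatched weights, so its children separate again with a probability of order one. Such a pair also shifts the normalizing constants, which changes the separation probability of every other pair at leading order. Most of our work goes into controlling this feedback. Our results are the following.

- Theorem 4.1 approximates the joint genealogy by an ARG with deterministic rates.
- Proposition 4.1 shows that the recombination rate is small when $N\epsilon$ is small and, in non-degenerate models, large when $N\epsilon$ is large.
- Theorem 4.2 gives the limiting variance of smoothing increments.
- Corollary 4.1 shows that adding particles can destroy the variance reduction.

Section 2 contains the notation and models. Section 3 describes the algorithm, its genealogy and the ARG. The results are stated in Section 4 and applied to a discretized diffusion in Section 5. Section 6 discusses their scope. The proofs of the results of Section 4 are in the appendix.

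## 2 Notation and Models

### 2.1 Notations

Let $(\mathsf X,\mathsf d)$ be a complete separable metric space with $\mathsf d\le1$. For a function $\varphi$, we write $\|\varphi\|$ for the supremum norm, $\|\varphi\|_{\rm Lip}$ for the Lipschitz constant and $\|\varphi\|_{\rm BL}$ for their sum. Integrals are written $\mu(\varphi)$. The total variation distance is $\|\cdot\|_{\rm tv}$ and the $L^k$-norm of a random variable is $\|\cdot\|_k$. For finite vectors and matrices, $|\cdot|$ is the sum of the absolute values of the entries. Finally, $[N]=\{1,\dots,N\}$.

### 2.2 Models

Let $\xi_0,\xi_1,\dots$ be i.i.d. noise variables and $x^*\in\mathsf X$. For $s\in\{f,c\}$, measurable maps $\Psi^s_p$ define two chains driven by the same noise:
$$X^s_{-1}=x^*,\qquad X^s_p=\Psi^s_p(X^s_{p-1},\xi_p).$$
Their transition kernels are denoted $M_p^s$. Given positive potentials $G_p$, the predictors are
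$$\eta^s_p(\varphi)=\frac{\mathbb E\big[\varphi(X^s_p)\prod_{t=0}^{p-1}G_t(X^s_t)\big]}{\mathbb E\big[\prod_{t=0}^{p-1}G_t(X^s_t)\big]}.$$

Fix a terminal time $n$. Let $\mathbb Q$ be the law of the noise reweighted in proportion to $\prod_{t=0}^{n-1}G_t(X^f_t)$. Under $\mathbb Q$, the chain $X^f$ has the fine smoothing distribution and $X^c$ follows it with the same noise. The $\mathbb Q$-law of $X^f_p$ is $h_p\,\eta^f_p$, where
$$h_p(x)\propto\mathbb E\Big[\prod_{t=p}^{n-1}G_t(X^f_t)\,\Big|\,X^f_p=x\Big],\qquad\eta^f_p(h_p)=1 .$$

## 3 Algorithm and Genealogy

### 3.1 Maximally Coupled Resampling

For probability vectors $w,v$ on $[N]$, their maximal coupling is (with $0/0=0$)
$$\pi(w,v)(i,j)=(w^i\wedge v^i)\,\mathbb I_{\{i=j\}}+\frac{(w^i-v^i)^+(v^j-w^j)^+}{\sum_k(w^k-v^k)^+}.$$

The MCRPF [11, Section 3.2] starts from $N$ independent copies $(x_0^k,y_0^k)$ of $(X^f_0,X^c_0)$. At time $p$, set $w^i_p\propto G_p(x^i_p)$ and $v^i_p\propto G_p(y^i_p)$. Independently for each child $k\in[N]$, draw parents $(A^f_p(k),A^c_p(k))\sim\pi(w_p,v_p)$ and an independent noise $\xi^k_{p+1}$, and put
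$$x^k_{p+1}=\Psi^f_{p+1}\big(x_p^{A^f_p(k)},\xi^k_{p+1}\big),\qquad y^k_{p+1}=\Psi^c_{p+1}\big(y_p^{A^c_p(k)},\xi^k_{p+1}\big).$$
A child is called *broken* if its two parents differ. The empirical measures of $x_p^{1:N}$ and $y_p^{1:N}$ are $\eta^{N,f}_p$ and $\eta^{N,c}_p$.

### 3.2 The Joint Genealogy

The ancestors of particle $k$ at time $t$ are given by $I^s_{t,t}(k)=k$ and $I^s_{p,t}(k)=A^s_p(I^s_{p+1,t}(k))$. Fix a sample size $m$ and set $\mathsf A=[m]\times\{f,c\}$. Let $\Pi_p$ be the partition of $\mathsf A$ defined by
$$(k,s)\sim(k',s')\iff I^s_{p,n}(k)=I^{s'}_{p,n}(k').$$
The process $\Pi$ records both trees of the particles $1,\dots,m$ at time $n$, together with the places where the trees overlap. It starts from the partition $\Pi_n=\sigma_0$ whose blocks are $\{(k,f),(k,c)\}$.

### 3.3 The Ancestral Recombination Graph

We use two generator matrices on the partitions of $\mathsf A$.

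- Under $\mathbf K$, each pair of blocks merges at rate one.
- Under $\mathbf R$, each block with both fine and coarse elements splits, at rate one, into its fine part and its coarse part.

The ARG with rates $(\kappa_p,r_p)$ is the backward Markov chain with $\Xi_n=\sigma_0$ whose transition matrix from $\Xi_{p+1}$ to $\Xi_p$ is
$$\mathbf P_p=\exp\{(\kappa_p\mathbf K+r_p\mathbf R)/N\}.$$
This is the process of [7, 8] with time-dependent rates, in which one step of the algorithm lasts $1/N$ units of time. If $r_p\equiv0$, its two trees coincide.

## 4 Theoretical Results

### 4.1 Limit of the Joint Genealogy

Fix $L>0$, $\alpha\in(0,1)$ and $B<+\infty$. The following are assumed for all $p\ge0$, $x,y\in\mathsf X$ and $s\in\{f,c\}$.

**(A1)** $|\log G_p(x)-\log G_p(y)|\le L\,\mathsf d(x,y)$.

**(A2)** $\mathsf d(\Psi^s_p(x,\xi),\Psi^s_p(y,\xi))\le\alpha\,\mathsf d(x,y)$ for every $\xi$.

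**(A3)** $M^f_p(x,\cdot)$ has a density w.r.t. $M^f_p(y,\cdot)$, and the square of this density has $M_p^f(y,\cdot)$-integral at most $B$.

**(A4)** $\mathbb E[\mathsf d(\Psi^f_p(x,\xi_p),\Psi^c_p(x,\xi_p))^2]\le\epsilon^2$.

No relation between $L$, $\alpha$ and $B$ is required. In limits as $N\to\infty$, the model, $n$ and $\epsilon$ may depend on $N$, while $L$, $\alpha$, $B$ and the bound $\lambda$ on $N\epsilon$ are fixed.

Define
$$g_p(x,y)=\log\frac{G_p(x)}{G_p(y)},\qquad\Lambda^N_p=\log\frac{\eta^{N,f}_p(G_p)}{\eta^{N,c}_p(G_p)}.$$
Let $\Lambda_p$ be independent of the particle system and have the $\mathbb Q$-law of $g_p(X^f_p,X^c_p)$. The rates are the deterministic numbers
$$\kappa_p=\eta^f_p(h_p^2),\qquad r_p=\frac N2\,\mathbb E\big|\Lambda_p-\Lambda^N_p\big|.\tag{1}$$

**Theorem 4.1.** *Assume (A1-4) and $N\epsilon\le\lambda$. Let $\Xi$ be the ARG with rates (1). Then for any $m,J\ge1$ and $\Theta<+\infty$,*
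$$\lim_{N\to\infty}\ \sup\ \big\|{\rm Law}(\Pi_{p_1},\dots,\Pi_{p_J})-{\rm Law}(\Xi_{p_1},\dots,\Xi_{p_J})\big\|_{\rm tv}=0,$$
*where the supremum is over $0\le p_1<\dots<p_J\le n$ with $n-p_1\le\Theta N$.*

**Remark 4.1.** The variable $\Lambda_p$ is computed along two chains which are never re-paired, so $r_p$ counts only the first break in a run of breaks. Recently broken pairs enter only through $\Lambda^N_p$, which is the difference of the two estimated log-likelihood increments. In genetics, an effective recombination rate which discounts some crossovers arises, for a different reason, under partial selfing [16].

For a lower bound on $r_p$ we need a non-degeneracy condition.

**(A5)** There is a $\gamma>0$ such that for all $p\geq 0$, $x,y\in\mathsf X$ and $u\in\mathbb R$,
$$\mathbb E\big|g_p(\Psi^f_p(x,\xi_p),\Psi^c_p(y,\xi_p))-u\big|\ge\gamma\epsilon .$$

**Proposition 4.1.** *Assume (A1-4) and set $L'=L/(1-\alpha)$.*

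1. *We have $1\le\kappa_p\le e^{L'}$. If $N\epsilon\le\lambda$, then $r_p\le C(L,\alpha,B,\lambda)$.*
2. *If (A5) holds, then $r_p\ge\frac12e^{-L'}\gamma N\epsilon$.*
3. *For each $\delta>0$ there exist $T$, $N_0$ and $\lambda_1>0$, depending only on $\delta,L,\alpha,B$, with the following property. If $N\ge N_0$ and $N\epsilon\le\lambda_1$, then the average of $r_p$ over any $T$ consecutive times in $\{0,\dots,n-1\}$ is at most $\delta$.*

**Remark 4.2.** Take $m=1$. In the ARG the two lines separate at rate $r_p\le C$ and merge at rate $\kappa_p\ge1$. Hence the fine and coarse trajectories of a particle share their ancestor with probability at least $1/(1+C)-o(1)$, at every lag up to any fixed multiple of $N$.

### 4.2 Variance of Smoothing Increments

The genealogical estimates of the two smoothers at time $p$ are
$$\hat\varphi^f_p=\frac1N\sum_{k=1}^N\varphi\big(x_p^{I^f_{p,n}(k)}\big),\qquad\hat\varphi^c_p=\frac1N\sum_{k=1}^N\varphi\big(y_p^{I^c_{p,n}(k)}\big).$$
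Write $\mathsf v_p(\varphi)$ for the variance of $\varphi(X^f_p)$ under $\mathbb Q$. Let $(\kappa(t),r(t))=(\kappa_p,r_p)$ for $n-p-1\le Nt<n-p$, and solve
$$a'=\kappa(1-a),\qquad b'=\kappa(1-b)-rb,\qquad a(0)=b(0)=0.\tag{2}$$

**Theorem 4.2.** *Assume (A1-4) and $N\epsilon\le\lambda$. Uniformly over $\|\varphi\|_{\rm BL}\le1$ and $t=(n-p)/N\le\Theta$,*
$${\rm Var}\big[\hat\varphi^f_p-\hat\varphi^c_p\big]=2\,\mathsf v_p(\varphi)\,\{a(t)-b(t)\}+o(1).$$

For constant rates,
$$a(t)-b(t)=1-e^{-\kappa t}-\frac{\kappa}{\kappa+r}\big(1-e^{-(\kappa+r)t}\big),$$
which tends to $r/(\kappa+r)$ as $t\to\infty$. Since $r$ is large when $N\epsilon$ is large, more particles can give a worse increment.

**Corollary 4.1.** *Consider models indexed by $\epsilon\to0$ which satisfy (A1-5) with common constants. For every $\delta>0$ there exist $0<\lambda_1<\lambda_2$ and $\theta<+\infty$ such that, for small $\epsilon$, lag $n-p=\lceil\theta/\epsilon\rceil$ and $\|\varphi\|_{\rm BL}\le1$,*
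$${\rm Var}\big[\hat\varphi^f_p-\hat\varphi^c_p\big]\ \begin{cases}\le\delta&\text{if }N=\lfloor\lambda_1/\epsilon\rfloor,\\ \ge2\,\mathsf v_p(\varphi)-\delta&\text{if }N=\lfloor\lambda_2/\epsilon\rfloor.\end{cases}$$

In both cases each tree has, with high probability, collapsed at this lag. With fewer particles the trees collapse onto the same ancestor, and with more particles onto different ones.

## 5 Application to Partially Observed Diffusions

We take the example of [11, Section 5.6]. The signal is $dZ_t=-\frac32Z_tdt+dW_t$. The observations are binary, with success probability $(\bar be^x+\bar a)/(1+e^x)$, where $0<\bar a<\bar b<1$. We make one change: at the start of each unit interval, the state is projected onto $[-R,R]$. The radius $R$ is arbitrary but fixed.

Write $[x]_R$ for this projection. The Euler scheme with step $\Delta_l=2^{-l}$ gives
$$\Psi^l(x,W)=\alpha_l[x]_R+\xi^l,\qquad \xi^l=\int_0^1k_l(t)\,dW_t,$$
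where $\alpha_l=(1-\frac32\Delta_l)^{1/\Delta_l}$ and $k_l(t)=(1-\frac32\Delta_l)^{\lfloor(1-t)/\Delta_l\rfloor}$. For $l\geq 1$ we take $\Psi^f=\Psi^l$, $\Psi^c=\Psi^{l-1}$ and $\mathsf d(x,y)=1\wedge(|x-y|/2R)$ on $\mathsf X=\mathbb R$. The constants below depend neither on $l$ nor on the data.

(A1) holds because $\log G_p$ is bounded and Lipschitz. (A2) holds because $|\alpha_l|\le1/2$. (A3) holds because the laws $M^f_p(x,\cdot)$ are Gaussian, with bounded means and a common variance bounded away from zero. Both $\sup_t|k_l(t)-e^{-3(1-t)/2}|$ and $|\alpha_l-e^{-3/2}|$ are $\mathcal O(\Delta_l)$, so (A4) holds with $\epsilon=C\Delta_l$.

For (A5), note that $k_{l-1}$ is constant on each coarse interval, whereas $k_l$ jumps at its midpoint by at least a constant times $\Delta_l$. Hence
$${\rm Var}[\xi^l\mid\xi^{l-1}]=\inf_u\int_0^1(k_l-uk_{l-1})^2dt$$
is of exact order $\Delta_l^2$. Condition on a value of $\xi^{l-1}$ in $[-1,1]$. The coarse state is then fixed, and the fine state is Gaussian with a bounded mean and a standard deviation of order $\Delta_l$. The function $\log G_p$ is monotone, with derivative bounded away from zero on compact sets. So the values of $g_p$ on the two events that the fine state is at least one standard deviation above, or below, its mean differ by at least a constant times $\Delta_l$. This gives (A5).

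All the results of Section 4 therefore apply, and the critical regime is $N\asymp\Delta_l^{-1}$. For comparison, the MLMC allocation in [11, Section 2.3.1] for a root mean square error $\varepsilon$ has $N_l\asymp\varepsilon^{-2}|\log\varepsilon|\Delta_l$ and a finest step of order $\varepsilon$. At the finest level, $N_l\Delta_l$ is of order $|\log\varepsilon|$.

## 6 Summary

We have identified the joint genealogy of the MCRPF as a two-locus ARG. At lags of order $N$, the effectiveness of the coupling for smoothing is decided by $N\epsilon$ and not by $\epsilon$ alone.

The convergence is that of finite-dimensional distributions, and $r_p$ is given as an expectation and not in closed form. We do not treat $N\epsilon\to\infty$ directly, nor unbounded metrics, so the example of Section 5 without the projection is not covered. It would also be interesting to find the joint genealogy under the Wasserstein resampling discussed in [11].

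## A Proofs of the Main Results

We first deduce the results of Section 4 from Proposition A.1 and the technical lemmata. Appendices B, C and D do not use these deductions and should be read in that order.

Rescaling $G_p$ changes neither the algorithm nor (1), so we take $\eta^f_p(G_p)=1$. Then $e^{-L}\le G_p\le e^L$. We drop the superscript $f$ from $\eta^f_p$ and $M^f_p$ and set
$$Q_{p+1}(x,dx')=G_p(x)M_{p+1}(x,dx'),\qquad Q_{p,t}=Q_{p+1}\cdots Q_t,$$
$$h_{p,t}=Q_{p,t}(1),\qquad D_{p,t}(\varphi)=Q_{p,t}(\varphi-\eta_t(\varphi)).$$
Thus $\eta_pQ_{p,t}=\eta_t$, $h_p=h_{p,n}$ and $Q_{p+1}(h_{p+1})=h_p$.

The following conventions are used throughout.

- (A1-4) hold, $N\epsilon\le\lambda$, $N$ is large and $\tau=\lceil N^{1/4}\rceil$.
- $\mathcal F_p$ is generated by all variables drawn in producing the particles up to time $p$, including the auxiliary variables introduced below.
- $C<+\infty$ and $\rho<1$ may depend on $L,\alpha,B,\lambda$ and on any fixed label set, polynomial or moment order. $C_T$ may also depend on a block length $T$.
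- $o(1)$ refers to $N\to\infty$ with $T$ fixed, and is uniform over models and times.
- $o_*(T)$ is a term bounded by $T\delta_T+o(1)$, where $\delta_T\to0$ as $T\to\infty$ and $\delta_T$ has the same dependencies as $C_T$.

We work forwards in time, with inherited labels. Let $\mathsf L$ be a finite set, and give the particles at time $p_0$ arbitrary $\mathcal F_{p_0}$-measurable labels $\ell_{p_0}(i)=(\ell^f_{p_0}(i),\ell^c_{p_0}(i))\in\mathsf L^2$. For $p\ge p_0$ put
$$\ell^s_p(k)=\ell^s_{p_0}\big(I^s_{p_0,p}(k)\big),\qquad Z_p=\frac{\sum_ih_p(x^i_p)\,e_{\ell_p(i)}}{\sum_ih_p(x^i_p)},$$
where $e_a$ is the unit mass at $a\in\mathsf L^2$. The weight $h_p$ plays the role of reproductive value, as in the strong-migration limit [15].

Fix $\phi:\mathsf L^{\mathsf A}\to\mathbb R$. For a partition $\sigma$ of $\mathsf A$ and a probability $z$ on $\mathsf L^2$, let each block of $\sigma$ independently draw $(l^f,l^c)\sim z$ and give the value $l^s$ to its elements of type $s$. The expectation of $\phi$ is then a polynomial $F_\sigma(z)$. These are the usual sampling polynomials of the two-locus model; see [6]. Let $u_p$ be the vector $(\mathbb E[F_\sigma(Z_p)])_\sigma$.

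**Proposition A.1.** *Uniformly over the initial labels and over $p_0\le t\le n$ with $t-p_0\le\Theta N$,*
$$u_t=\mathbf P_{t-1}\cdots\mathbf P_{p_0}u_{p_0}+o(1).$$

The proof is in Appendix D.

*Proof of Theorem 4.1.* Fix an integer $K$. At each time $p_j$, give every particle an independent mark, uniform on $[K]$, and append it to both of its labels. The weights in $Z_{p_j}$ are at most $C/N$. So, up to an $L^2$-error of order $N^{-1/2}$, a draw from the new $Z_{p_j}$ is a draw from the old one with an independent uniform mark appended to both coordinates. In $F_\sigma$, this gives each block of $\sigma$ an independent mark.

The labelled particles at time $n$ are exchangeable and $h_n=1$. Hence the expectation of $\phi$, evaluated at the labels of particles $1,\dots,m$, is $\mathbb E[F_{\sigma_0}(Z_n)]+\mathcal O(1/N)$.

Apply Proposition A.1 on $[p_J,n]$, then on $[p_{J-1},p_J]$, and so on. Up to $o(1)$ in total variation, the marks inherited by the elements of $\mathsf A$ have the law obtained by running $\Xi$ and marking the blocks of each $\Xi_{p_j}$ independently. Their exact law is obtained in the same way from $\Pi$. In both cases the marks identify all $J$ partitions, except with probability at most $J\binom{2m}2/K$. Let $N\to\infty$ and then $K\to\infty$. $\square$

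*Proof of Proposition 4.1.* The bounds on $\kappa_p$ follow from $\eta_p(h_p)=1$ and $h_p\le e^{L'}$ (Lemma B.1). Let $S_p=\sum_i\mathsf d(x^i_p,y^i_p)$. Then $N|\Lambda^N_p|\le CS_p$, and Lemma B.1(4) gives $\mathbb E|\Lambda_p|\le C\epsilon$. Hence
$$r_p\le C(N\epsilon+\mathbb E[S_p]).\tag{3}$$
Part 1 follows from Lemma C.1.

For part 2, condition on $\Lambda^N_p$ and on the noise before time $p$ in the definition of $\Lambda_p$. Then use (A5) and the lower density bound in Lemma B.1(4).

For part 3, take $\lambda=1$ and use the system restarted at time $q$ in Section C.2. We have $S_p\le\tilde S_p+\hat S_p$. Also $\tilde S_q=0$ and, by (7), $\mathbb E[\tilde S_{p+1}]\le C(N\epsilon+\mathbb E[\tilde S_p])$. So (3) and Lemma C.2 give
$$\sum_{p=q}^{q+T-1}r_p\le C_TN\epsilon+o_*(T).$$
Choose $T$ first, and then $\lambda_1$ and $N_0$. $\square$

*Proof of Theorem 4.2.* Round $\varphi$ to a function $\varphi_\delta$ with values on a fixed finite grid of mesh $\delta$. Label particle $i$ at time $p$ by $(\varphi_\delta(x^i_p),\varphi_\delta(y^i_p))$. Then $|\hat\varphi^s_p-Z_n(l^s)|\le\delta$. By Lemmata B.2 and C.1, $Z_p(l^s)$ and $Z_p(l^sl^{s'})$ are within $C\delta+o(1)$ in $L^1$ of $\eta_p(h_p\varphi)$ and $\eta_p(h_p\varphi^2)$, respectively.

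Take $m=2$ and let $\phi$ be the product of the values at $(1,s)$ and $(2,s')$. Then $F_\sigma(z)=z(l^sl^{s'})$ if these elements share a block, and $F_\sigma(z)=z(l^s)z(l^{s'})$ otherwise. Proposition A.1, followed by $\delta\to0$, yields
$$\mathbb E[\hat\varphi^s_p\hat\varphi^{s'}_p]=\eta_p(h_p\varphi)^2+\mathsf v_p(\varphi)\,\mathbb P\big((1,s)\sim(2,s')\text{ in }\Xi_p\big)+o(1).$$
In the same way $\mathbb E[\hat\varphi^s_p]=\eta_p(h_p\varphi)+o(1)$.

The two elements merge at rate $\kappa$. They separate at rate $r$ if $s\ne s'$, and never if $s=s'$. So the probability above is $b(t)$ in the first case and $a(t)$ in the second. Expanding the variance completes the proof. $\square$

*Proof of Corollary 4.1.* Note that $\mathsf v_p(\varphi)\le1$. By (2), $(a-b)'=-\kappa(a-b)+rb$, so
$$0\le a(t)-b(t)\le\int_0^te^{-(t-u)}r(u)\,du.$$
Take $\lambda_1$ from Proposition 4.1(3), applied with $\delta/8$. Splitting the integral into intervals of length $T/N$ bounds it by $\delta/8+o(1)$, for every $t$.

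On the other hand, $a(t)\ge1-e^{-t}$ and $b(t)\le e^{L'}/\min_pr_p$. By Proposition 4.1(2), we can choose $\lambda_2>\lambda_1$ such that $b\le\delta/8$ when $N=\lfloor\lambda_2/\epsilon\rfloor$. Then choose $\theta$ with $e^{-\theta/\lambda_2}\le\delta/8$. Both claims follow from Theorem 4.2 with $\lambda=\lambda_2$ and $\Theta=1+\theta/\lambda_1$. $\square$

## B Technical Results for the Marginal Filters

The first two lemmata use standard Feynman–Kac arguments [4]. We also need them for functions with values in a separable Hilbert space, whose norm is written $|\cdot|$.

**Lemma B.1.** *For $p\le t$ the following hold.*

1. *$\log h_{p,t}$ is $L'$-Lipschitz and $e^{-L'}\le h_{p,t}\le e^{L'}$.*
2. *$\|D_{p,t}(\varphi)\|\le C\rho^{t-p}\|\varphi\|$ for bounded Hilbert-valued $\varphi$.*
3. *$\|D_{p,t}(\varphi)\|_{\rm BL}\le C\rho^{t-p}\|\varphi\|_{\rm BL}$ for real $\varphi$.*
4. *Under $\mathbb Q$, the conditional law of $\xi_p$ given $\xi_{0:p-1}$ has a density in $[e^{-L'},e^{L'}]$ w.r.t. its original law. Moreover $\mathbb Q(\mathsf d(X^f_p,X^c_p)^2)\le C\epsilon^2$.*

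*Proof.* Run the fine chain from $x$ and from $y$ with the same noise. By (A1-2), the logarithms of the two products of potentials differ by at most $L'\mathsf d(x,y)$. Together with $\eta_p(h_{p,t})=1$, this gives part 1. It also gives
$$\|Q_{p,t}(\psi)\|_{\rm Lip}\le C(\|\psi\|+\alpha^{t-p}\|\psi\|_{\rm Lip}).\tag{4}$$

Let $\psi$ be the density in (A3). By Cauchy–Schwarz, $1\le\int(\psi\wedge1)\int(\psi+\psi^2)$. So any two laws $M_q(x,\cdot)$ and $M_q(y,\cdot)$ have common mass at least $1/(1+B)$. The Markov kernel $P_{p,t}=Q_{p,t}/h_{p,t}$ is the product over $p<q\le t$ of the kernels
$$\frac{M_q(x,dx')\,h_{q,t}(x')}{M_q(h_{q,t})(x)}\ \ge\ e^{-L'}M_q(x,dx').$$
Each of them has Dobrushin coefficient at most $1-e^{-L'}/(1+B)$. Since
$$D_{p,t}(\varphi)=h_{p,t}\{P_{p,t}(\varphi)-\eta_p(h_{p,t}P_{p,t}(\varphi))\},$$
part 2 follows.

For part 3, (4) gives $\|D_{q,t}(\varphi)\|_{\rm Lip}\le C\|\varphi\|_{\rm BL}$. Now apply (4) and part 2 to $D_{p,t}(\varphi)=Q_{p,q}(D_{q,t}(\varphi))$, with $q=\lfloor(p+t)/2\rfloor$.

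The density in part 4 is $h_p(X^f_p)/M_p(h_p)(X^f_{p-1})$, which is bounded as claimed by part 1. By (A2) and (A4), the $L^2(\mathbb Q)$-norm $d_p$ of the distance satisfies $d_p\le\alpha d_{p-1}+C\epsilon$, with $d_{-1}=0$. $\square$

**Lemma B.2.** *Let $k\ge2$.*

1. *For bounded Hilbert-valued $\varphi$, $\|[\eta^{N,f}_t-\eta_t](\varphi)\|_k\le C\|\varphi\|N^{-1/2}$. If the fine system is started from an arbitrary configuration at time $q$, the bound is $C\|\varphi\|(N^{-1/2}+\rho^{t-q})$.*
2. *For real $\varphi$, $\|[\eta^{N,c}_t-\eta_t](\varphi)\|_k\le C\|\varphi\|_{\rm BL}N^{-1/2}$.*

*Proof.* Let $\Phi_{p,t}(\mu)=\mu Q_{p,t}/\mu(h_{p,t})$. For probabilities $\mu,\nu$,
$$[\Phi_{p,t}(\mu)-\Phi_{p,t}(\nu)](\varphi)=\frac{[\mu-\nu](\psi)}{\mu(h_{p,t})},\qquad\psi=D_{p,t}(\varphi)-h_{p,t}\frac{\nu(D_{p,t}(\varphi))}{\nu(h_{p,t})}.$$
The function $\psi$ obeys the bounds of Lemma B.1(2-3). Telescope over $p$, taking $\mu=\eta^{N,s}_p$ and $\nu=\Phi_{p-1,p}(\eta^{N,s}_{p-1})$, with $\nu=\eta_p$ at the initial time.

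The conditional Marcinkiewicz–Zygmund inequality, which is valid in Hilbert spaces, bounds the fluctuation of $\mu(\psi)$ by $C\rho^{t-p}\|\varphi\|N^{-1/2}$ in $L^k$. Its conditional mean is $\nu(\psi)$ if $s=f$, and is within $\epsilon\|\psi\|_{\rm Lip}$ of $\nu(\psi)$ if $s=c$. An arbitrary start at time $q$ contributes at most $C\rho^{t-q}\|\varphi\|$. Summing over $p$ gives both parts. $\square$

Taking $k=16$, we obtain for $\|\varphi\|_{\rm BL}\le C$ and $s\in\{f,c\}$,
$$\mathbb P\big(|[\eta^{N,s}_p-\eta_p](\varphi)|>N^{-1/4}\big)\le CN^{-4}.\tag{5}$$
A variable bounded by $CN$ therefore has $L^2$-norm $\mathcal O(1/N)$ on this event.

Let $\chi_p(x)=dM_p(x,\cdot)/d\eta_p$, regarded as an element of $L^2(\eta_p)$. The measure $\eta_p$ is a mixture of the laws $M_p(y,\cdot)$. So (A3) and the convexity of the $\chi^2$-divergence give
$$\|\chi_p\|^2\le B,\qquad\eta_{p-1}(G_{p-1}\chi_p)=\mathbf 1,\tag{6}$$
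where $\mathbf 1$ is the constant function.

The next lemma is a version, under our assumptions, of the forgetting theorem of Karjalainen, Lee, Singh & Vihola [12]. The use of the Hellinger distance is theirs.

**Lemma B.3.** *Start the fine system from any two configurations at time $q$. The two laws of $x^{1:N}_{q+\tau}$ are at total variation distance $o(1)$.*

*Proof.* Let $t=q+\lceil C_0\log N\rceil$, with $C_0$ large. Given time $t-1$, the particles at time $t$ are i.i.d. with $\eta_t$-density
$$\psi=\eta^{N,f}_{t-1}(G_{t-1}\chi_t)/\eta^{N,f}_{t-1}(G_{t-1}).$$
By (6) and Lemma B.2, $\mathbb E[\eta_t((\psi-1)^2)]\le C/N$.

Run the two systems independently. With probability at least $1/2$, both densities satisfy $\eta_t((\psi-1)^2)\le4C/N$. Their Hellinger affinity is then at least $1-8C/N$, so the affinity of their $N$-fold products is bounded away from zero. By convexity of total variation, the kernel of the particle system from time $q$ to time $t$ has Dobrushin coefficient bounded away from one. Iterate this bound, noting that $\tau/\log N\to\infty$. $\square$

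## C Technical Results for the Coupled System

### C.1 The Total Distance

Write $\mathsf d^i_p=\mathsf d(x^i_p,y^i_p)$ and $S_p=\sum_i\mathsf d^i_p$. By (A1),
$$w^i_p\vee v^i_p\le e^L/N,\qquad N|w^i_p-v^i_p|\le C(\mathsf d^i_p+S_p/N).\tag{7}$$
In particular, a child is broken with conditional probability at most $CS_p/N$.

**Lemma C.1.** *We have $\max_{p\le n}\|S_p\|_2\le C$.*

*Proof.* We use a concave function of the distance, a familiar device in coupling arguments (e.g. [5]). Put $\beta=2L/(1-\alpha)$, so that $\beta'=L+\alpha\beta<\beta$. Define
$$\vartheta=\sup_{0<u\le1}\frac{1-e^{-\beta'u}}{1-e^{-\beta u}}<1,\qquad W_p=\sum_ih_p(x^i_p)\big(1-e^{-\beta\mathsf d^i_p}\big).$$
Then $S_p/C\le W_p\le CS_p$. Set $\omega=\max_{p\le n}\|W_p\|_2<+\infty$ and $\delta_p=N(\eta^{N,f}_p-\eta^{N,c}_p)$.

**Drift of $W_p$.** A child $(x',y')$ with fine parent $i$ is unbroken with probability
$$1\wedge(v^i_p/w^i_p)\ge\exp\{-L\mathsf d^i_p-|\Lambda^N_p|\}.$$
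If it is unbroken, $\mathsf d(x',y')$ is at most $\alpha\mathsf d^i_p$ plus a non-negative term of mean at most $\epsilon$. Hence
$$\mathbb E\big[h_{p+1}(x')e^{-\beta\mathsf d(x',y')}\,\big|\,\mathcal F_p,i\big]\ge e^{-\beta'\mathsf d^i_p}M_{p+1}(h_{p+1})(x^i_p)-C(|\Lambda^N_p|+\epsilon).$$
Sum over parents and children, and use $Q_{p+1}(h_{p+1})=h_p$. This gives
$$\mathbb E[W_{p+1}|\mathcal F_p]\le\frac{\vartheta W_p}{\eta^{N,f}_p(G_p)}+C(1+|\delta_p(G_p)|).$$
The conditional variance of $W_{p+1}$ is at most $C$ times its conditional mean. By (5),
$$\|W_{p+1}\|_2\le(\vartheta+o(1))\,\omega+C\big(1+\sqrt\omega+\|\delta_p(G_p)\|_2\big).\tag{8}$$

**The normalizing constants.** Let $\|\varphi\|_{\rm BL}\le1$ and $\eta_{t+1}(\varphi)=0$. Put $\psi=Q_{t+1}(\varphi)$, so that $\eta_t(\psi)=0$ and $\|\psi\|_{\rm BL}\le C$. The conditional variance of $\delta_{t+1}(\varphi)$ is at most $\mathbb E[S_{t+1}|\mathcal F_t]$. Its conditional mean is within $N\epsilon$ of
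$$\frac1{\eta^{N,f}_t(G_t)}\Big\{\delta_t(\psi)-\delta_t(G_t)\frac{\eta^{N,c}_t(\psi)}{\eta^{N,c}_t(G_t)}\Big\}.$$
Both $|\delta_t(\psi)|$ and $|\delta_t(G_t)|$ are at most $CS_t$. So (5) gives
$$\|\delta_{t+1}(\varphi)-\delta_t(\psi)\|_2\le C(1+\sqrt\omega+N^{-1/4}\omega).$$

Apply this, after scaling, to $\varphi=D_{t+1,p}(G_p)$, for which $\psi=D_{t,p}(G_p)$. Sum over $t<p$, using Lemma B.1(3) and $\|S_0\|_2\le\lambda$. We get
$$\|\delta_p(G_p)\|_2\le C(1+\sqrt\omega+N^{-1/4}\omega).$$
With (8), this yields $\omega\le(\vartheta+o(1))\omega+C(1+\sqrt\omega)$, so $\omega\le C$ for large $N$. For bounded $N$ the claim is trivial. $\square$

### C.2 Restarting the Coarse System

Fix a block of times $q,\dots,q+T\le n$. We build a second coarse system, which starts from $\tilde y^i_q=x^i_q$ and has weights $\tilde v_p$. Each child draws a third parent $\tilde A^c_p(k)$ such that $(A^f_p(k),\tilde A^c_p(k))\sim\pi(w_p,\tilde v_p)$. Given $A^f_p(k)$, the two coarse parents are maximally coupled. All three components move with the same noise.

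A tilde marks quantities defined from $(x,\tilde y)$. This pair of systems is the MCRPF of the model in which $\Psi^c_p$ is replaced by $\Psi^f_p$ for $p\le q$. Hence Appendix B and Lemma C.1 apply to it. In particular,
$$\hat S_p=\sum_i\mathsf d(y^i_p,\tilde y^i_p)\le S_p+\tilde S_p$$
has $L^2$-norm at most $C$.

If $a,b,\tilde a,\tilde b$ are non-negative vectors with $|a|=|b|\ge|\tilde a|=|\tilde b|$, then
$$\Big|\frac{a\otimes b}{|a|}-\frac{\tilde a\otimes\tilde b}{|\tilde a|}\Big|\le2|a-\tilde a|+|b-\tilde b|.$$
So $\pi(w,v)$ is Lipschitz in $v$, and
$$\mathbb P\big(A^c_p(k)\ne\tilde A^c_p(k)\,\big|\,\mathcal F_p\big)=\|\pi(w_p,v_p)-\pi(w_p,\tilde v_p)\|_{\rm tv}\le C\hat S_p/N.\tag{9}$$

**Lemma C.2.** *We have*
$$\sum_{p=q}^{q+T}\mathbb E[\hat S_p]=o_*(T),\qquad\mathbb E\big[\#\{k:I^c_{q,q+T}(k)\ne\tilde I^c_{q,q+T}(k)\}\big]=o_*(T).$$

*Proof.* Say that a child *agrees* if its two coarse parents are equal. Let $Y_p$ be the number of particles at time $p>q$ which do not agree. By (9), $\|Y_p\|_2\le C$. Put
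$$\hat W_p=\sum_ih_p(y^i_p)\,\mathsf d(y^i_p,\tilde y^i_p),\qquad \mathcal E_p=\big\{|\eta^{N,c}_p(G_p)-1|\le N^{-1/4},\ \hat W_p\le\sqrt N\big\}.$$
Then $\hat S_p/C\le\hat W_p\le C\hat S_p$ and $\mathbb P(\mathcal E_p^c)=o(1)$. By (A4) and Lemma B.1(1),
$$G_p\,M^c_{p+1}(h_{p+1})=(1+\mathcal O(\epsilon))\,h_p.\tag{10}$$
Let $\alpha_1=(1+\alpha)/2$. On $\mathcal E_p$, (A2) and (10) show that each child satisfies
$$\mathbb E\big[h_{p+1}(y')\,\mathsf d(y',\tilde y')\,\mathbb I_{\{\rm agrees\}}\,\big|\,\mathcal F_p\big]\le\alpha_1\hat W_p/N.\tag{11}$$

The children are conditionally independent. So, on $\mathcal E_p$, (9) and (11) give
$$\mathbb E\big[\mathbb I_{\{Y_{p+1}=0\}}e^{-\beta\hat W_{p+1}}\,\big|\,\mathcal F_p\big]\ge\Big(1-\frac{(C+\beta\alpha_1)\hat W_p}N\Big)^N\ge e^{-\beta\hat W_p},$$
where $\beta$ is now chosen so that $C+\beta\alpha_1\le\beta-1$. Iterating up to time $q+T$,
$$\mathbb P(Y_p\ge1,\ Y_{p+1}=\dots=Y_{q+T}=0)\ge\mathbb E\big[\mathbb I_{\{Y_p\ge1\}}e^{-\beta\hat W_p}\big]-o(1).$$
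The events on the left are disjoint as $p$ varies. Splitting according to whether $\hat W_p\le u$, we obtain for every $u>0$
$$\sum_{p=q+1}^{q+T}\mathbb P(Y_p\ge1)\le e^{\beta u}(1+o(1))+CT/u^2 .$$
With $e^{\beta u}=\sqrt T$, this is $o_*(T)$. By Cauchy–Schwarz, $\sum_p\mathbb E[Y_p]=o_*(T)$.

By (11),
$$\mathbb E[\hat W_{p+1}]\le\alpha_1\mathbb E[\hat W_p]+C\,\mathbb E[Y_{p+1}]+o(1),$$
and summing over $p$ proves the first claim.

For the second, let $\hat V_p$ be the sum of $h_p(y^k_p)$ over the $k$ with $I^c_{q,p}(k)\ne\tilde I^c_{q,p}(k)$. A child is counted only if it does not agree or its coarse parent was counted. By (5) and (10),
$$\mathbb E[\hat V_{p+1}]\le(1+o(1))\,\mathbb E[\hat V_p]+C\,\mathbb E[Y_{p+1}]+o(1).$$
As $\hat V_q=0$, the second claim follows. $\square$

### C.3 The Recombination Rate

For $i\ne j$ define
$$\Upsilon(i,j)=\mathbb E\Big[\sum_kh_{q+T}(x^k_{q+T})\,\mathbb I_{\{I^f_{q,q+T}(k)=i,\ \tilde I^c_{q,q+T}(k)=j\}}\,\Big|\,\mathcal F_q\Big],$$
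and put $\Upsilon(i,i)=0$. Because of the restart, $\Upsilon$ is a function of $x^{1:N}_q$ alone.

**Lemma C.3.** *Every row sum and every column sum of $\Upsilon$ is at most $C_T/N$. Moreover*
$$\mathbb E|\Upsilon|=\sum_{p=q}^{q+T-1}r_p+o_*(T).$$

*Proof.* We work in the system $(x,\tilde y)$. All particles at time $q$ are called *intact*. A later particle is intact if its two parents are one and the same intact particle. Let $U^i_p$ be the set of intact descendants at time $p$ of particle $i$; we call these family $i$. Let $U_p=\bigcup_iU^i_p$ and $\mathsf n_p=N-\#U_p$.

Conditionally on any configuration at time $q$, and for $\nu\in\{1,2\}$,
$$\mathbb E[(\#U^i_p)^4]+\mathbb E[\tilde S_p^2]+\mathbb E[\mathsf n_p^2]\le C_T,\qquad\mathbb E\Big[\sum_{j\in U^i_p}(\tilde{\mathsf d}^j_p)^\nu\Big]\le C_T\epsilon^\nu.\tag{12}$$
These bounds follow by induction from (7). Given $\mathcal F_p$, the variables $\#U^i_{p+1}$, $\tilde S_{p+1}$ and $\mathsf n_{p+1}$ are sums of independent terms in $[0,1]$. Their means are at most $C\#U^i_p$, $C(N\epsilon+\tilde S_p)$ and $C(\mathsf n_p+\tilde S_p)$, respectively. The last sum in (12), at time $p+1$, has conditional mean at most $C\sum_{j\in U^i_p}\{(\tilde{\mathsf d}^j_p)^\nu+\epsilon^\nu\}$.

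**Row and column sums.** Say that family $i$ is *used* each time a broken child takes its fine or its coarse parent from that family. Given $\mathcal F_p$, the expected number of uses at the next step is
$$\zeta^i_p=N\sum_{j\in U^i_p}|w^j_p-\tilde v^j_p|\le C\sum_{j\in U^i_p}(\tilde{\mathsf d}^j_p+\tilde S_p/N).$$
By (12), $\mathbb E[\zeta^i_p|\mathcal F_q]\le C_T/N$.

On the fine line of a non-intact particle, the earliest non-intact member is broken and has an intact fine parent. The corresponding statement holds on the coarse line. So a particle counted in row $i$, or column $i$, descends from a child that used family $i$. That child has on average at most $e^{LT}$ descendants of either type at time $q+T$. This proves the first claim.

**No family is used twice.** Let $\zeta^*_p=\max_i\zeta^i_p$. By (12) and a union bound, $\max_i\#U^i_p$ is of order at most $N^{1/4}$ in probability, and $\max_{j\in U_p}\tilde{\mathsf d}^j_p$ is of order at most $N^{-1/2}$. Hence $\zeta^*_p\to0$ in probability.

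Given $\mathcal F_p$, a second use can occur at the next step in three ways.

- A previously used family is used again. This has probability at most $2\zeta^*_p\sum_{t=q}^p\mathsf n_t$.
- Two children use the same family. This has probability at most $\sum_i(\zeta^i_p)^2\le C\zeta^*_p\tilde S_p$.
- One broken child takes both parents from the same family. Its parents are independent given that it is broken, so this has probability at most $\zeta^*_p$.

So with probability $1-o(1)$ no family is used twice. On this event, every non-intact particle has distinct fine and coarse ancestors at time $q$. Define
$$V_p=\sum_{k\notin U_p}h_p(x^k_p),\qquad V'_p=\sum_{k\notin U_p}h_p(\tilde y^k_p).$$
By (12), $\mathbb E|\Upsilon|=\mathbb E[V_{q+T}]+o(1)$. By Lemma C.1, $\mathbb E|V_{q+T}-V'_{q+T}|\le C\,\mathbb E[\tilde S_{q+T}]\le C$, with $C$ independent of $T$. Therefore
$$\mathbb E|\Upsilon|=\tfrac12\mathbb E[V_{q+T}+V'_{q+T}]+o_*(T).\tag{13}$$

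**Growth of $V_p+V'_p$.** Put $z^j=\log(w^j_p/\tilde v^j_p)=g_p(x^j_p,\tilde y^j_p)-\tilde\Lambda^N_p$. Conditioning on the fine parent gives the first identity below. Conditioning on the coarse parent and using (10) gives the second:
$$\mathbb E[V_{p+1}|\mathcal F_p]=\frac1{\eta^{N,f}_p(G_p)}\Big\{V_p+\sum_{j\in U_p}h_p(x^j_p)(1-e^{-z^j})^+\Big\},$$
$$\mathbb E[V'_{p+1}|\mathcal F_p]=\frac{1+\mathcal O(\epsilon)}{\tilde\eta^{N,c}_p(G_p)}\Big\{V'_p+\sum_{j\in U_p}h_p(\tilde y^j_p)(1-e^{z^j})^+\Big\}.$$
The terms in braces have $L^2$-norm at most $C_T$, and the prefactors tend to one in $L^2$. By (12), $\mathbb E\sum_{j\in U_p}\{(z^j)^2+(\tilde{\mathsf d}^j_p)^2\}\le C_T/N$. Linearizing, we find that $\mathbb E[V_p+V'_p]$ increases at this step by
$$\mathbb E\Big[\frac1N\sum_{j\in U_p}h_p(x^j_p)\,\big|Ng_p(x^j_p,\tilde y^j_p)-N\tilde\Lambda^N_p\big|\Big]+o(1).\tag{14}$$

**Identification of (14).** We show that (14) equals $N\,\mathbb E|\tilde\Lambda_p-\tilde\Lambda^N_p|+o(1)$. Here $\tilde\Lambda_p$ is defined as $\Lambda_p$ is, using the coarse chain $\tilde X^c$ restarted from $\tilde X^c_q=X^f_q$.

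Give each particle a further component $\bar y^k_p$. It starts from $x^k_q$ and moves with the coarse maps and the particle's noise, but it is always inherited from the *fine* parent. On $U_p$ we have $\bar y^k_p=\tilde y^k_p$. The pairs $(x^k_p,\bar y^k_p)$ form an ordinary PF on $\mathsf X^2$ with potentials $G_p(x)$. If $\bar\eta_p$ is its target, then $h_p(x)\bar\eta_p(d(x,y))$ is the $\mathbb Q$-law of $(X^f_p,\tilde X^c_p)$. Starting from Lemma B.2 at time $q$, the usual induction over at most $T$ steps bounds its $L^2$-error by $C_T\|\varphi\|N^{-1/2}$, for bounded measurable $\varphi$.

Truncate $Ng_p$ and $N\tilde\Lambda^N_p$ to $[-K,K]$, both in (14) and in the claimed expression. By the second moment bounds in (12) and Lemma B.1(4), this costs at most $C_T/K$. Replacing $\tilde y$ by $\bar y$ and extending the sum in (14) to all $j$ then costs at most $C_TK/N$.

Write $[\cdot]_K$ for the truncation and consider the two functions
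$$u\mapsto\frac1N\sum_jh_p(x^j_p)\big|[Ng_p(x^j_p,\bar y^j_p)]_K-u\big|,\qquad u\mapsto\mathbb E\big|[N\tilde\Lambda_p]_K-u\big|.$$
Both are $C$-Lipschitz, and their difference tends to zero in $L^1$ for each $u$. By a finite net, so does the supremum of the difference over $[-K,K]$. We may thus substitute $u=[N\tilde\Lambda^N_p]_K$. Letting $K\to\infty$ proves the claim.

**Removing the restart.** By (A2) and Lemma B.1(4), $N\,\mathbb E|\tilde\Lambda_p-\Lambda_p|\le C\alpha^{p-q}$ when the two variables use the same noise. Also $N|\tilde\Lambda^N_p-\Lambda^N_p|\le C\hat S_p$. By Lemma C.2, the sum of (14) over the block is $2\sum_pr_p+o_*(T)$. Since $V_q=V_q'=0$, (13) completes the proof. $\square$

## D Proofs for the Label Process

For a polynomial $F$ and a probability $z$ on $\mathsf L^2$ with marginals $z^f,z^c$, define
$$\mathcal KF(z)=\frac12\sum_{a,b}z_a(\mathbb I_{\{a=b\}}-z_b)\,\partial_a\partial_bF(z),\qquad\mathcal RF(z)=\nabla F(z)\cdot(z^f\otimes z^c-z).$$

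*Proof of Proposition A.1.* The polynomial $F_\sigma$ has one factor of $z$ for each block. Differentiating it gives the classical duality relations
$$\mathcal KF_\sigma=\sum_{\sigma'}\mathbf K(\sigma,\sigma')F_{\sigma'},\qquad\mathcal RF_\sigma=\sum_{\sigma'}\mathbf R(\sigma,\sigma')F_{\sigma'}.$$
The rates are bounded, by Lemmata B.1 and C.1. So Lemma D.2 below gives, for $q>p_0+\tau$,
$$u_{q+T}=\mathbf P_{q+T-1}\cdots\mathbf P_qu_q+o_*(T)/N.$$
Stochastic matrices do not increase the maximum norm. The errors of at most $\Theta N/T$ blocks therefore add up to at most $\Theta\delta_T+o(1)$.

It remains to account for the first $\tau+1$ steps and a last incomplete block. Over these steps $u_p$ changes by at most $C(\tau+T)N^{-1/2}$, by Lemma D.1(1), and the product of the matrices is within $C(\tau+T)/N$ of the identity. Let $N\to\infty$ and then $T\to\infty$. $\square$

Define
$$\Gamma_p=\sum_iw^i_p\,M_{p+1}(x^i_p,\cdot)\otimes e_{\ell_p(i)}.$$
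This would be the conditional law of the fine state and the label of a child, if both coordinates of the label came from the fine parent. By (7), the true conditional law is within $CS_p/N$ of $\Gamma_p$ in total variation. As $Q_{p+1}(h_{p+1})=h_p$, we have
$$\int h_{p+1}(x)\,(e_a-Z_p)\,\Gamma_p(d(x,a))=0.\tag{15}$$

**Lemma D.1.**

1. *For $p_0\le p<n$, $\mathbb E|Z_{p+1}-Z_p|^2\le C/N$.*
2. *For $p_0+\tau\le p<n$, $\mathbb E\|\Gamma_p-\eta_{p+1}\otimes Z_p\|_{\rm tv}=o(1)$.*

*Proof.* The difference $Z_{p+1}-Z_p$ is the average of the terms $h_{p+1}(x^k_{p+1})(e_{\ell_{p+1}(k)}-Z_p)$, divided by a quantity which is at least $e^{-L'}$. These terms are bounded and conditionally i.i.d. By (15), their conditional mean is $\mathcal O(S_p/N)$. Part 1 follows from Lemma C.1.

For part 2, fix $a\in\mathsf L^2$ and let $\nu_t=N^{-1}\sum_{i:\ell_t(i)=a}\delta_{x^i_t}$. For bounded Hilbert-valued $\varphi$,
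$$\mathbb E\big|\nu_{t+1}(\varphi)-\nu_t(Q_{t+1}(\varphi))\big|\le C\|\varphi\|N^{-1/2}.$$
Indeed, the sampling error and the error in $\eta^{N,f}_t(G_t)$ are of this order, and broken children contribute $\mathcal O(\|\varphi\|/N)$.

Apply this to $\varphi=Q_{t+1,p}(G_p\chi_{p+1})$, which has norm at most $C$, and sum over $p-\tau\le t<p$. By (6) and Lemma B.1(2),
$$\mathbb E\big|\nu_p(G_p\chi_{p+1})-z_a\mathbf 1\big|\le C(\tau N^{-1/2}+\rho^\tau),\qquad z_a=\nu_{p-\tau}(h_{p-\tau,p}).$$
The $\eta_{p+1}$-density of $\Gamma_p(\cdot\times\{a\})$ is $\nu_p(G_p\chi_{p+1})/\eta^{N,f}_p(G_p)$. So $\Gamma_p$ is within $o(1)$ of $\eta_{p+1}\otimes z$ in expected total variation. Comparing total masses gives $\sum_az_a=1+o(1)$ in $L^1$. Then (15) gives $\mathbb E|z-Z_p|=o(1)$. $\square$

**Lemma D.2.** *For a polynomial $F$ and $p_0+\tau<q\le n-T$,*
$$N\,\mathbb E[F(Z_{q+T})-F(Z_q)]=\sum_{p=q}^{q+T-1}\mathbb E\big[(\kappa_p\mathcal K+r_p\mathcal R)F(Z_q)\big]+o_*(T).$$

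*Proof.* Within the block, let $\ell^*_p(k)=\ell_q(I^f_{q,p}(k))$, and define $Z^*_p$ from these labels. The labels $\ell^*_p(k)$ and $\ell_p(k)$ can differ only if the fine line of $k$ contains a broken child after time $q$. By Lemma C.1 and the induction used for (12), the number of such $k$ has $L^2$-norm at most $C_T$. In particular, $\|Z_p-Z^*_p\|_2\le C_T/N$. The left side of the lemma is $T_1+T_2$, where
$$T_1=N\,\mathbb E[F(Z^*_{q+T})-F(Z_q)],\qquad T_2=N\,\mathbb E[F(Z_{q+T})-F(Z^*_{q+T})].$$

**Term $T_1$.** Set $H^k=h_{p+1}(x^k_{p+1})$ and $E^k=H^k(e_{\ell^*_{p+1}(k)}-Z^*_p)$. Then
$$Z^*_{p+1}-Z^*_p=\sum_kE^k\Big/\sum_kH^k.$$
Given $\mathcal F_p$, the pairs $(H^k,E^k)$ are bounded and i.i.d., with $H^k\ge e^{-L'}$. Each $E^k$ is centred, by (15) for the starred labels. Write $\mathbb E_p$ for expectation given $\mathcal F_p$. A second-order expansion of the ratio and of $F$ yields
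$$N\,\mathbb E_p[F(Z^*_{p+1})-F(Z^*_p)]=\frac{\frac12\mathbb E_p[(E^1)^{\top}\nabla^2F(Z^*_p)E^1]-\nabla F(Z^*_p)\cdot\mathbb E_p[H^1E^1]}{\mathbb E_p[H^1]^2}+\mathcal O(N^{-1/2}).$$

By Lemma D.1 and the bound on the number of altered labels, we may replace $Z^*_p$ by $Z_q$, and the conditional law of $(x^1_{p+1},\ell^*_{p+1}(1))$ by $\eta_{p+1}\otimes Z_q$. The error is $o(1)$ in $L^1$. After this replacement the denominator is one, the gradient term vanishes, and the remaining term is $\kappa_{p+1}\mathcal KF(Z_q)$. Shifting the index of $\kappa$ changes the sum over the block by at most $C$. Hence
$$T_1=\sum_{p=q}^{q+T-1}\kappa_p\,\mathbb E[\mathcal KF(Z_q)]+o_*(T).$$

**Term $T_2$.** By Taylor's theorem, Lemma D.1(1) and Cauchy–Schwarz,
$$T_2=\mathbb E\big[\nabla F(Z_{q-1})\cdot N(Z_{q+T}-Z^*_{q+T})\big]+o(1).$$
With $i_k=I^f_{q,q+T}(k)$ and $j_k=I^c_{q,q+T}(k)$,
$$N(Z_{q+T}-Z^*_{q+T})=\frac1{\eta^{N,f}_{q+T}(h_{q+T})}\sum_kh_{q+T}(x^k_{q+T})\big\{e_{(\ell^f_q(i_k),\,\ell^c_q(j_k))}-e_{\ell_q(i_k)}\big\}.$$
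The sum has $L^2$-norm at most $C_T$, so dropping the prefactor costs $o(1)$. By Lemma C.2, replacing $j_k$ by $\tilde I^c_{q,q+T}(k)$ costs $o_*(T)$. Conditioning on $\mathcal F_q$ now gives
$$T_2=\mathbb E\Big[\nabla F(Z_{q-1})\cdot\sum_{i\ne j}\Upsilon(i,j)\big\{e_{(\ell^f_q(i),\,\ell^c_q(j))}-e_{\ell_q(i)}\big\}\Big]+o_*(T).$$

Given $\mathcal F_{q-1}$, the pairs $(x^i_q,\ell_q(i))$ are i.i.d. Condition in addition on $x^{1:N}_q$, which determines $\Upsilon$. The labels are then independent, with laws $\varpi_i$ say, and the term in braces has conditional mean $\varpi^f_i\otimes\varpi^c_j-\varpi_i$. By Lemma D.1(2) at time $q-1$, we have $\mathbb E|\varpi_i-Z_{q-1}|=o(1)$. By the row and column bounds of Lemma C.3, replacing each $\varpi_i$ by $Z_{q-1}$ costs at most
$$C_TN^{-1}\sum_i\mathbb E|\varpi_i-Z_{q-1}|=o(1).$$
Thus
$$T_2=\mathbb E\big[|\Upsilon|\,\mathcal RF(Z_{q-1})\big]+o_*(T).$$

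Finally, $|\Upsilon|\le C_T$, so by Lemma D.1(1) we may replace $Z_{q-1}$ by $Z_{q-\tau}$. Since $|\Upsilon|$ is a function of $x^{1:N}_q$, Lemma B.3 gives $\mathbb E[|\Upsilon|\mid\mathcal F_{q-\tau}]=\mathbb E|\Upsilon|+o(1)$. The expectation therefore factorizes. Replacing $Z_{q-\tau}$ by $Z_q$ and applying Lemma C.3, we obtain
$$T_2=\sum_{p=q}^{q+T-1}r_p\,\mathbb E[\mathcal RF(Z_q)]+o_*(T).$$
Adding $T_1$ and $T_2$ proves the lemma. $\square$
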